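# Contextual Bandits from a Few Readings of the Total Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker often cannot see what each decision earned, and can only check a running total from time to time. We ask which contextual bandit problems admit $\sqrt T$ regret from polylogarithmically many such readings, when the contexts form an arbitrary fixed sequence. We show that the answer is determined, up to polynomial factors, by the eluder dimension together with a *correlation dimension*, a dual of the statistical query dimension. The upper bound holds for every reward class, finite or infinite. The converse holds for every accept-or-decline problem and every symmetric problem with unrestricted action sets. For linear rewards in dimension $d$, a second algorithm attains near-minimax regret from $O(d\log T)$ readings, and $\Omega(d)$ readings are necessary.

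## 1 Introduction

Contextual bandit algorithms learn by matching each reward to the decision that produced it. In many applications this match is unavailable. An advertiser receives campaign totals, and a shop counts its takings at closing time. The learner makes many different decisions and then sees one number.

With a fixed set of actions there is a standard remedy: repeat one action until the total reveals its value (Pike-Burke et al., 2018). Contexts rule this out, since the same action may never be offered again. Worse, a wrong hypothesis can overestimate some decisions and underestimate others, and so predict the total correctly. Garg and Akash (2019) left the contextual case of anonymous feedback open.

We study this problem in a strong form. The learner may read its cumulative reward only a few times, and it receives no other feedback. Our results are as follows.

- For every reward class, $\tilde O(d_E^4d_C)$ readings suffice for regret $\tilde O(d_E^2\sqrt{d_CT})$. Here $d_E$ and $d_C$ are the eluder and correlation dimensions. Errors in the readings, such as those caused by anonymous delays, cost only an additive term (Theorem 1).
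- Conversely, if $Q$ readings give regret $Q\sigma\sqrt T$ at every noise level $\sigma$, then both dimensions are polynomial in $Q$, up to logarithms (Theorem 2).
- For linear rewards, $O(d\log T)$ readings give regret $O(d\sqrt T\log T)$ (Theorem 4). This is the bound that Abbasi-Yadkori et al. (2011) obtain from all $T$ rewards.

The main tool comes from Cassel, Luo, Rosenberg and Sotnikov (2024), who study linear MDPs with one reward observation per episode. They draw Gaussian perturbations whose covariance matches the current uncertainty, freeze them for an epoch, and run multiplicative weights over an ensemble. Their purpose is to make optimistic planning tractable. We use the same ingredients to stop errors from cancelling. When the sign of one frozen Gaussian function decides every close call in an epoch, the decisions are correlated in just the way that makes errors visible in the total (Lemma 5).

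Our results concern information, and we make no claim of computational efficiency. The exponents in the general upper and lower bounds do not match.

**Related Work.** Batched and rarely switching algorithms update their estimates few times. They are known for linear rewards (Abbasi-Yadkori et al., 2011; Ruan et al., 2021; Yu and Oh, 2026) and for classes of small eluder dimension (Kong et al., 2021). Their updates use individual rewards. Section 3.2 shows that replacing these by totals can cost exponentially many readings. Lau et al. (2026) allow only one bit per batch, but their action set is fixed.

Anonymous delayed rewards have mostly been studied without contexts (Pike-Burke et al., 2018; Cesa-Bianchi et al., 2018; Garg and Akash, 2019; Wang et al., 2021). Qin et al. (2023) treat random contexts when linear rewards pass through a fixed linear filter. Mondal and Aggarwal (2023) treat MDPs with a separate total for each state. In reinforcement learning with trajectory feedback, where Efroni et al. (2021) introduced Gaussian reward perturbations, the number of observations grows linearly with the number of episodes.

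The eluder dimension is due to Russo and Van Roy (2013), and we use the centered form of Foster et al. (2021). The correlation dimension exchanges the roles of points and functions in the statistical query dimension of Blum et al. (1994). Part of our lower bound follows the second-moment argument for statistical queries (Szörényi, 2009).

## 2 Problem Setup

**Items and Menus.** Let $\mathcal X$ be a set of items containing a null item $0$. Let $\mathcal F\subseteq[-1,1]^{\mathcal X}$ be a class of reward functions with $f(0)=0$, and let $\mathcal A$ be a family of finite nonempty subsets of $\mathcal X$, called menus. Before play, an adversary fixes $f^\star\in\mathcal F$, menus $A_1,\dots,A_T\in\mathcal A$, and prices $c_t:A_t\to[-2,2]$.

Ordinary contextual bandits are the case where items are context-action pairs and all prices are zero. We leave aside measurability, which is automatic for countable $\mathcal F$.

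**Readings and Regret.** The interaction is as follows.

> **Protocol 1.** For $t=1,\dots,T$:
> 1. The learner sees $A_t$ and $c_t$, and chooses $a_t\in A_t$.
> 2. The hidden total becomes $S_t=S_{t-1}+f^\star(a_t)+\xi_t$, where $S_0=0$.
> 3. The learner may request a *reading*, which is a number within $D$ of $S_t$.

Given the past and $a_t$, the noise $\xi_t$ is centered and $\sigma$-sub-Gaussian, with $\sigma\ge1$. Reading errors may be chosen adaptively. The learner knows $\mathcal F,\mathcal A,T,\sigma$ and $D$. Its regret is
$$\mathrm{Regret}=\sum_{t=1}^T\Big(\max_{a\in A_t}\{f^\star(a)-c_t(a)\}-f^\star(a_t)+c_t(a_t)\Big).$$

**Reading Complexity.** Let $Q(H)$ be the least positive integer $Q$ with the following property. For every $T\le H$ and $\sigma\ge1$, some learner uses at most $Q$ exact readings ($D=0$) and has expected regret at most $Q\sigma\sqrt T$ on every instance.

Uniformity in $\sigma$ matters here. When the signal is strong, two consecutive readings isolate a single informative reward, so aggregation can be bypassed.

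**Two Dimensions.** A *comparison* is a pair $z=(a,b)$ of items that share a menu, or a pair $(a,0)$. Write $f(z)=f(a)-f(b)$.

A sequence $(z_i,f_i)$ with $f_i\in\mathcal F$ is *$\lambda$-eluding around $f_0\in\mathcal F$* if, for every $i$,
$$|f_i(z_i)-f_0(z_i)|>\lambda,\qquad \sum_{j<i}(f_i(z_j)-f_0(z_j))^2\le\lambda^2 .$$
The *eluder dimension* $d_E(\varepsilon)$ is the greatest length of such a sequence, over all $f_0$ and all $\lambda\ge\varepsilon$.

For a finitely supported distribution $p$ on $\mathcal F$, let $s_p(z)$ be the standard deviation of $f(z)$ under $f\sim p$. Let $\rho_p(z,z')$ be the correlation of $f(z)$ and $f(z')$. The *correlation dimension* is
$$d_C(\varepsilon)=\sup_{p,\mu}\ \frac1{\mathbb E_{z,z'\sim\mu}\,\rho_p(z,z')^2}.$$
Here $\mu$ ranges over finitely supported distributions on comparisons with $s_p(z)\ge\varepsilon$, and $z,z'$ are independent. Thus $d_C$ measures how many comparisons can be nearly uncorrelated under a single prior. We round both dimensions up to $1$ if necessary.

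## 3 Algorithms and Main Results

**Notation.** Both algorithms split time into epochs and take one reading at the end of each. Epoch $k$ consists of the rounds $I_k$ and has length $n_k$. We write $v_k$ for the increase in the reading over the epoch, starting from $0$, and $V_k(f)=\sum_{t\in I_k}f(a_t)$. An algorithm that runs out of hypotheses or epochs plays arbitrarily and takes no more readings.

### 3.1 Frozen Gaussian Hedge (FGH)

FGH keeps a confidence set $G_k$ and a finite weighted ensemble $p_k$ inside it, with mean $\bar f_k$. In each round it narrows the menu to a leader $b_t$ and a challenger $u_t$. The regret of either is at most the width of $G_k$ at the comparison $z_t=(u_t,b_t)$. The algorithm can therefore choose between them purely to gain information.

The disagreement of $f$ with the ensemble during epoch $k$ is
$$\Delta_k(f)=\sum_{t\in I_k}|f(z_t)-\bar f_k(z_t)|.$$

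> **Algorithm 1 (FGH).** Input: $N,n,\gamma,B,\eta,\varepsilon$. Set $q_0=0$. For $k=1,\dots,N$, while rounds remain:
> 1. Let $G_k=\{f\in\mathcal F:\sum_{j<k}\Delta_j(f)\le B\}$, and pick any $\hat f\in G_k$.
> 2. Let $C_k\subseteq G_k$ be a smallest $\varepsilon$-cover of $G_k$, in the maximum norm over all earlier comparisons $z_t$ and $(b_t,0)$.
> 3. Set $p_k\propto q_{k-1}\mathbf 1_{G_k}+\mathrm{Unif}(C_k)/T$.
> 4. Draw independent $\chi_f\sim\mathcal N(0,1)$, and set $\zeta_k=\sum_f\sqrt{p_k(f)}\,\chi_f\,(f-\bar f_k)$.
> 5. In each round $t$, compute
> $$b_t\in\arg\max_{a\in A_t}\{\hat f(a)-c_t(a)\},\qquad u_t\in\arg\max_{a\in A_t}\Big\{\sup_{f\in G_k}(f(a)-f(b_t))-c_t(a)\Big\},$$
> and the width $w_t=\sup_{f,f'\in G_k}(f(z_t)-f'(z_t))$. Play $u_t$ if $\zeta_k(z_t)>0$, and $b_t$ otherwise.
> 6. End the epoch once its widths sum to at least $\gamma$, or after $n$ rounds.
> 7. Take a reading, and define the distribution
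> $$q_k(f)\propto p_k(f)\exp\Big(\frac{\eta\,\Delta_k(f)^2-(V_k(f)-v_k)^2/4}{\gamma^2}\Big).$$

**Theorem 1.** *Let $d_E$ and $d_C$ be the dimensions at scale $T^{-2}$, and run FGH with the parameters in Appendix A. It takes at most*
$$N=O\big(d_E^4\,d_C\log^3(4T/\delta)\big)$$
*readings, and with probability at least $1-\delta$,*
$$\mathrm{Regret}\le14\,\sigma\sqrt{NT}+2N^{3/2}D .$$

**Discussion.** Freezing $\zeta_k$ is essential. With fresh perturbations the signs would be independent. The signed sum of errors would then grow like $\sqrt n$, no faster than the noise.

The update in step 7 penalizes a poor prediction of the total, but it also rewards disagreement. This follows the feel-good term of Zhang (2022). If $f^\star$ has little weight and keeps disagreeing with the ensemble, its weight grows until the perturbation takes it into account. Step 3 is a fixed-share update (Herbster and Warmuth, 1998), and it removes any dependence on $|\mathcal F|$. Building $G_k$ around online predictions follows Abbasi-Yadkori et al. (2012).

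Suppose rewards lie in $[0,1]$, and each is paid anonymously in arbitrary nonnegative installments over the next $D$ rounds. The sum received so far is then within $D$ of $S_t$. Theorem 1 therefore gives an additive delay penalty for every class on which the two dimensions are bounded.

### 3.2 Necessity of Both Dimensions

We say that $(\mathcal F,\mathcal A)$ *admits offers* if every comparison of distinct items can be ordered as $(a,b)$ so that:

- $\{a,b\}\in\mathcal A$;
- there is a menu $\{\bar b\}\in\mathcal A$ with $f(\bar b)=-f(b)$ for all $f\in\mathcal F$.

This holds for every *accept-or-decline* problem, whose menus are the sets $\{a,0\}$ with $a\in\mathcal X$. It also holds when all finite menus are allowed and every item has a negative.

**Theorem 2.** *There is a universal constant $c$ such that the following holds. Suppose that $(\mathcal F,\mathcal A)$ admits offers. Let $\varepsilon\in(0,1]$ and $Q=Q(H)$. If $H\ge c\,Q^{19}\log^8(2Q/\varepsilon)/\varepsilon^2$, then*
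$$d_E(\varepsilon)\le cQ^4,\qquad d_C(\varepsilon)\le cQ^{12}\log^8(2Q/\varepsilon).$$

**Corollary 3.** *Let $\dim=\max\{d_E,d_C\}$. If $(\mathcal F,\mathcal A)$ admits offers, then up to universal constants,*
$$\frac{\min\{\dim(H^{-1/4})^{1/12},\,H^{1/38}\}}{\log(2H)}\ \lesssim\ Q(H)\ \lesssim\ \dim(H^{-2})^5\log^3(2H).$$

*Proof.* A round costs at most $6$, so $Q(H)\le\lceil6\sqrt H\rceil$. For the upper bound, use Theorem 1 with $\delta=1/T$. For the lower bound, take $\varepsilon=H^{-1/4}$. Either Theorem 2 applies, or the failure of its condition on $H$ gives the second term in the minimum. ∎

**Discussion.** Four examples illustrate the characterization.

*Linear rewards.* Let $f_\theta(a)=\langle\theta,a\rangle$, with $\theta$ and $a$ in the unit ball of $\mathbb R^d$. Then $d_E=\tilde O(d)$ (Russo and Van Roy, 2013). Let $e_z\in L^2(p)$ be $f(z)$ centered and normalized, and let $M=\mathbb E_\mu\, e_z\otimes e_z$. This operator has trace $1$ and rank at most $d$. Hence $\mathbb E\rho_p^2=\|M\|_F^2\ge1/d$, and $d_C\le d$.

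*Generalized linear rewards, accept or decline.* Let $f_\theta(a)=\varphi(\langle\theta,a\rangle)$, where $\varphi(0)=0$ and $\varphi$ has slopes in $[1/\kappa,1]$. Then $d_E=\tilde O(\kappa^2d)$, by the same reference. Under any prior, $f_\theta(a)$ has correlation at least $1/\kappa$ with $\langle\theta,a\rangle$. The compression of $M$ to the centered linear functions of $\theta$ therefore has trace at least $\kappa^{-2}$, which gives $d_C\le\kappa^4d$. Polynomially many readings suffice.

*Generalized linear rewards, all menus.* Let $\varphi$ be odd, with slope $1/2$ on $[-1/2,1/2]$ and slope $1$ elsewhere. Let $f_\theta(x,y)=\varphi(\langle\theta,x\rangle+y)$, where $\|\theta\|\le1$, $\|x\|\le1/2$ and $|y|\le1/4$. Take $e^{\Omega(d)}$ unit vectors $\theta_i$ with $|\langle\theta_i,\theta_j\rangle|\le1/2$ for $i\neq j$. The comparison of $(\theta_i/2,1/4)$ with $(\theta_i/2,0)$ equals $1/4$ under $\theta_i$. It equals $1/8$ under $\theta=0$ and under every other $\theta_j$. So $d_E$ is exponential, and so is $Q(H)$ for large $H$, although the eluder dimension on single items is $\tilde O(d)$.

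*Parities, accept or decline.* For parities on $d$ bits, the points of an eluding sequence are linearly independent over $\mathbb F_2$, so $d_E\le d$. Under the uniform prior all nonzero points are uncorrelated, so $d_C\ge2^d-1$. The eluder dimension alone therefore does not control $Q$.

### 3.3 Linear Challenger Hedge (LCH)

For linear rewards on the unit ball, a determinant potential gives a much sharper result. LCH follows a least squares leader, and in each epoch it commits to at most one challenger from a hedged ensemble. The gain of $\theta$ over the leader is
$$\Gamma_t(\theta)=\max_{a\in A_t}\{\langle\theta,a-b_t\rangle-c_t(a)+c_t(b_t)\}\ge0 .$$

> **Algorithm 2 (LCH).** Input: $N,n,\tau$. Let $\Theta$ be a $1/(4T)$-net of the unit ball, of size at most $(9T)^d$, with weights $\omega(\theta)=1$. For $k=1,\dots,N$, while rounds remain:
> 1. With $\Phi_j=\sum_{t\in I_j}a_t$, set $\Lambda=I+\tau^{-2}\sum_{j<k}\Phi_j\Phi_j^\top$ and $\hat\theta=\tau^{-2}\Lambda^{-1}\sum_{j<k}\Phi_jv_j$.
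> 2. Set $\omega(\theta)=0$ whenever $\|\theta-\hat\theta\|_\Lambda>2$. Let $W$ be the total weight. Draw $U\sim\mathrm{Unif}(W,2W]$ and a fair coin, and set $X=0$.
> 3. In each round $t$:
>    - Let $b_t$ be the best item for $\hat\theta$, net of price. Multiply each $\omega(\theta)$ by $\exp(\Gamma_t(\theta)/(24\tau))$.
>    - When the total weight first reaches $U$, draw $\tilde\theta$ with probability proportional to this round's increase in weight.
>    - If $\tilde\theta$ has been drawn in this epoch, the coin shows heads, and $\|X\|_{\Lambda^{-1}}<2\tau$, play the best item for $\tilde\theta$ and add $a_t-b_t$ to $X$. Otherwise play $b_t$.
> 4. End the epoch once the total weight is at least $2W$, or after $n$ rounds. Take a reading.

**Theorem 4.** *Let $D=0$, and run LCH with $N=\lceil17(d\log_2(1+T)+\log(2/\delta))\rceil$, $n=\lceil2T/N\rceil$ and $\tau=2\sigma\sqrt{nN}$. It takes at most $N$ readings, and with probability at least $1-\delta$,*
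$$\mathrm{Regret}=O\big(\sigma(d\log(2T)+\log(1/\delta))\sqrt T\big).$$
*Conversely, every learner with $1\le N'\le d/8$ readings has expected regret at least $T/(256N')$ on some linear instance, whenever $16N'$ divides $T$.*

**Discussion.** Even with full feedback, the minimax regret at unit noise is $\Omega(d\sqrt{T\log T})$ for large $T$ (Li et al., 2019). So both the regret and the number of readings are optimal up to logarithms. The rule for drawing the challenger adapts the winner-picking method of Awerbuch et al. (1996) and the dartboard sampling of Geulen et al. (2010).

## 4 Analysis

This section proves the central lemma for each algorithm. The remaining steps are in Appendices A and B, and Theorem 2 is proved in Appendix C.

Throughout, we use the fact that the menus are fixed in advance. The history before an epoch therefore determines its length and its leaders. In FGH it also determines the comparisons $z_t$. None of these depends on the randomness drawn for the epoch.

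### 4.1 Analysis of FGH

**Overview.** Each epoch costs at most $2\gamma$, so it suffices to count epochs. Lemma 5 shows that the prediction penalty in step 7 pays for the disagreement bonus. It follows that $f^\star$ cannot collect much bonus, so it stays in $G_k$. The eluder dimension then bounds the sum of the widths, and with it the number of epochs.

Since $w_t\le4\le\gamma$, the widths in an epoch sum to at most $2\gamma$. In particular, $\Delta_k(f)\le2\gamma$ for every $f\in G_k$.

**Lemma 5 (Errors do not cancel).** *Let $\varepsilon=T^{-2}$ and $\gamma\ge4$, and condition on the history before epoch $k$. For any $f^\circ\in\mathcal F$, put $x(f)=(V_k(f)-V_k(f^\circ))/\gamma$. Then*
$$\mathbb E_{f\sim p_k}\frac{\Delta_k(f)^2}{\gamma^2}\le64\,d_C\;\mathbb E_{\zeta_k}\mathbb E_{f\sim p_k}\min\{x(f)^2,1\}+\frac{n_k}T .$$

*Proof.* Let $h_t=1$ if $\zeta_k(z_t)>0$, and $h_t=-1$ otherwise. Draw $f,f'\sim p_k$ independently, and set $g=f-f'$ and $Y=\sum_{t\in I_k}h_tg(z_t)$. Then $|Y|\le2\gamma$, and
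$$x(f)-x(f')=\alpha+\frac Y{2\gamma},$$
where $\alpha$ does not depend on $\zeta_k$.

Negating $\zeta_k$ preserves its law and almost surely negates $Y$. One of the numbers $\alpha\pm Y/(2\gamma)$ has magnitude at least $|Y|/(2\gamma)$. The function $\min\{|\cdot|,1\}$ is subadditive, so
$$4\,\mathbb E\min\{x(f)^2,1\}\ge\mathbb E\min\{(x(f)-x(f'))^2,1\}\ge\frac{\mathbb EY^2}{8\gamma^2}.\tag{1}$$

Write $s_t=s_{p_k}(z_t)$ and $\rho_{tt'}=\rho_{p_k}(z_t,z_{t'})$. Rounds with $s_t=0$ contribute nothing to $Y$. The Gaussian function $\zeta_k$ has the same covariance as $f\sim p_k$. Sheppard's formula, familiar from hyperplane rounding (Goemans and Williamson, 1995), gives $\mathbb Eh_th_{t'}=\frac2\pi\arcsin\rho_{tt'}$. Since $\rho\arcsin\rho\ge\rho^2$,
$$\mathbb EY^2=\frac4\pi\sum_{t,t'}s_ts_{t'}\rho_{tt'}\arcsin\rho_{tt'}\ge\sum_{t,t'}s_ts_{t'}\rho_{tt'}^2\ge\frac1{d_C}\Big(\sum_{t:s_t\ge\varepsilon}s_t\Big)^2.\tag{2}$$
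The last step drops nonnegative terms and applies the definition of $d_C$, with $\mu$ proportional to $s_t$.

Finally, Minkowski's inequality gives
$$\mathbb E\Delta_k(f)^2\le\Big(\sum_ts_t\Big)^2\le2\Big(\sum_{t:s_t\ge\varepsilon}s_t\Big)^2+2n_k^2\varepsilon^2 .$$
Combining this with (1) and (2) proves the lemma. ∎

### 4.2 Analysis of LCH

Call an epoch *saturated* if its total weight reaches $2W$. This too is determined by the history before the epoch.

Every $\theta$ of positive weight satisfies $\Gamma_t(\theta)\le\max_a\langle\theta-\hat\theta,a-b_t\rangle\le4$. Since $\tau\ge2$, every epoch ends with total weight at most $3W$.

**Lemma 6 (Saturated epochs are informative).** *Given the history before a saturated epoch, $\det\Lambda$ at least doubles with probability at least $1/4$.*

*Proof.* Let $\omega_t$ denote the weights after round $t$. The probability of drawing the challenger $\theta$ in round $t_0$ is at most $(\omega_{t_0}(\theta)-\omega_{t_0-1}(\theta))/W$.

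Call $(t_0,\theta)$ *late* if the gains of $\theta$ from $t_0$ to the end of the epoch sum to less than $4\tau$. For a fixed $\theta$, the late rounds form a suffix of the epoch. The weight gained over this suffix is at most a fraction $1-e^{-1/6}\le1/6$ of the final weight of $\theta$. The draw is therefore late with probability at most $3W/(6W)=1/2$.

Suppose that it is not late, and let $X$ be the final vector that results from heads. If $\|X\|_{\Lambda^{-1}}<2\tau$, then the challenger was followed in every round from $t_0$ on. Since $b_t$ is best for $\hat\theta$,
$$4\tau\le\sum_{t\in I_k,\ t\ge t_0}\Gamma_t(\tilde\theta)\le\langle\tilde\theta-\hat\theta,X\rangle\le2\|X\|_{\Lambda^{-1}},$$
which is a contradiction. Thus $\|X\|_{\Lambda^{-1}}\ge2\tau$.

The two outcomes of the coin give values of $\Phi_k$ that differ by $X$. One of them has $\|\Phi_k\|_{\Lambda^{-1}}\ge\tau$, and that outcome at least doubles the determinant. ∎

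## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Abbasi-Yadkori, Pál, Szepesvári (2012). Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS.
- Awerbuch, Azar, Fiat, Leighton (1996). Making commitments in the face of uncertainty. STOC.
- Blum, Furst, Jackson, Kearns, Mansour, Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC.
- Cassel, Luo, Rosenberg, Sotnikov (2024). Near-optimal regret in linear MDPs with aggregate bandit feedback. ICML.
- Cesa-Bianchi, Gentile, Mansour (2018). Nonstochastic bandits with composite anonymous feedback. COLT.
- Efroni, Merlis, Mannor (2021). Reinforcement learning with trajectory feedback. AAAI.
- Foster, Rakhlin, Simchi-Levi, Xu (2021). Instance-dependent complexity of contextual bandits and reinforcement learning. COLT.
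- Garg, Akash (2019). Stochastic bandits with delayed composite anonymous feedback. arXiv:1910.01161.
- Geulen, Vöcking, Winkler (2010). Regret minimization for online buffering problems using the weighted majority algorithm. COLT.
- Goemans, Williamson (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. JACM.
- Herbster, Warmuth (1998). Tracking the best expert. Machine Learning.
- Kong, Salakhutdinov, Wang, Yang (2021). Online sub-sampling for reinforcement learning with general function approximation. arXiv:2106.07203.
- Lau, McMorrow, Jamieson, Scarlett (2026). Batched stochastic linear bandits with 1-bit communication constraints. arXiv:2605.30976.
- Li, Wang, Zhou (2019). Nearly minimax-optimal regret for linearly parameterized bandits. COLT.
- Liu, Chung, Szepesvári, Jin (2022). When is partially observable reinforcement learning not scary? COLT.
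- Mondal, Aggarwal (2023). Reinforcement learning with delayed, composite, and partially anonymous reward. TMLR.
- Pike-Burke, Agrawal, Szepesvári, Grünewälder (2018). Bandits with delayed, aggregated anonymous feedback. ICML.
- Qin, Li, Pasqualetti, Fazel, Oymak (2023). Stochastic contextual bandits with long horizon rewards. arXiv:2302.00814.
- Ruan, Yang, Zhou (2021). Linear bandits with limited adaptivity and learning distributional optimal design. STOC.
- Russo, Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
- Szörényi (2009). Characterizing statistical query learning: simplified notions and proofs. ALT.
- Wang, Wang, Huang (2021). Adaptive algorithms for multi-armed bandit with composite and anonymous feedback. AAAI.
- Yu, Oh (2026). Practical and optimal algorithm for linear contextual bandits with rare parameter updates. arXiv:2606.00984.
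- Zhang (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci.

## Appendix A. Proof of Theorem 1

Set $\varepsilon=T^{-2}$, $L=\log(4T/\delta)$, and
$$\eta=\frac1{2560\,d_C},\qquad\beta=\frac{20d_E^2L}\eta,\qquad N=\lceil1800\,d_E^2L^2\beta\rceil,$$
$$n=\lceil2T/N\rceil,\qquad\gamma=4\sigma\sqrt n+D\sqrt N,\qquad B=2\gamma\sqrt{N\beta}.$$

**Proxies.** The ensemble need not contain $f^\star$, so we follow a proxy $f^\circ_k$ for as long as $f^\star\in G_k$. Call epoch $k$ a *break* if $|f^\circ_k-f^\star|>T^{-3/2}$ at one of its comparisons $z_t$ or $(b_t,0)$. In the first epoch, and after each break, choose a proxy in $C_k$ that is within $\varepsilon$ of $f^\star$ on all earlier comparisons. Otherwise keep the previous proxy.

Take one violating comparison from each break, together with that epoch's proxy. Since $T\varepsilon^2=T^{-3}$, these pairs form a $T^{-3/2}$-eluding sequence around $f^\star$. There are thus at most $d_E$ breaks. The proxy, and whether the epoch is a break, are both determined by the history before the epoch.

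**Good event.** Let $\ell_k(f)=(V_k(f)-v_k)^2/(4\gamma^2)$. For an epoch that has a proxy and is not a break, define
$$Z_k=\mathbb E_{f\sim p_k}\exp\big(\eta\Delta_k(f)^2/\gamma^2+\ell_k(f_k^\circ)-\ell_k(f)\big).$$
Set $Z_k=1$ for all other $k$.

**Lemma 7 (Good event).** *With probability at least $1-\delta$, we have $\sum_{j\le k}\log Z_j\le9+\log(1/\delta)$ for all $k\le N$.*

*Proof.* Consider an epoch that has a proxy and is not a break. Write $v_k=V_k(f^\circ_k)+\xi+e$, where $\xi$ is the sum of the epoch's noise and $|e|\le\bar e:=2D+2n_kT^{-3/2}$. With $x=x(f)$ as in Lemma 5,
$$\ell_k(f_k^\circ)-\ell_k(f)=-\frac{x^2}4+\frac{x\xi}{2\gamma}+\frac{xe}{2\gamma}\le-\frac{3x^2}{16}+\frac{x\xi}{2\gamma}+\frac{\bar e^2}{\gamma^2}.$$
Given the history and $\zeta_k$, the value of $x$ is fixed, and $\mathbb E\exp(x\xi/(2\gamma))\le\exp(x^2/8)$.

We now use $\exp(-x^2/16)\le1-\min\{x^2,1\}/20$, and $\exp(y)\le1+2y$ for $y\in[0,1]$. Conditionally on the history,
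$$\mathbb EZ_k\le\exp\Big(\frac{\bar e^2}{\gamma^2}\Big)\Big(1-\frac{\mathbb E\min\{x^2,1\}}{20}+\frac{2\eta\,\mathbb E\Delta_k(f)^2}{\gamma^2}\Big)\le\exp\Big(\frac8N+\frac{n_k}T\Big).$$
The last step uses Lemma 5, the identity $128\eta d_C=1/20$, and the bound $\bar e^2/\gamma^2\le8/N+n_k/(2T)$.

Hence $\prod_{j\le k}Z_j\exp(-8/N-n_j/T)$ is a nonnegative supermartingale. Ville's inequality completes the proof. ∎

**Lemma 8 (The truth is retained).** *On the good event, $f^\star\in G_k$ in every epoch.*

*Proof.* We show by induction that $\sum_{j<k}\Delta_j(f^\star)\le B-1$. Suppose that this holds up to index $k$, so that the proxies of epochs $1,\dots,k$ exist. The proxy of epoch $j\le k$ is within $T^{-3/2}$ of $f^\star$ on all comparisons from earlier epochs. It therefore lies in $G_j$.

The normalizer in step 3 is at most $1+1/T$. So a new proxy has weight at least $1/(2T|C_j|)$, and a retained proxy satisfies $p_j(f^\circ_j)\ge e^{-1/T}q_{j-1}(f^\circ_j)$. In an epoch that is not a break,
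$$q_j(f_j^\circ)=p_j(f_j^\circ)\exp\big(\eta\Delta_j(f_j^\circ)^2/\gamma^2\big)/Z_j .$$

Telescope over the non-break epochs of each proxy, and use the fact that weights are at most $1$. There are at most $d_E+1$ proxies, and $|C_j|\le(2T)^{5d_E}$ by Lemma 11. Thus
$$\eta\sum_{j\le k\text{ not a break}}\frac{\Delta_j(f_j^\circ)^2}{\gamma^2}\le(d_E+1)(5d_E+1)\log(2T)+10+\log\frac1\delta\le\eta\beta .$$
Apply Cauchy-Schwarz to these epochs, and bound each break by $2\gamma$. This gives
$$\sum_{j\le k}\Delta_j(f^\star)\le\gamma\sqrt{N\beta}+1+2\gamma d_E\le B-1.\qquad∎$$

**Epoch schedule.** Assume the good event. For $t\in I_k$ and $f\in G_k$, the triangle inequality gives
$$\sum_{t'<t}|f(z_{t'})-f^\star(z_{t'})|\le2B+\gamma\le5\gamma\sqrt{N\beta}.$$
Also $w_t\le2\sup_{f\in G_k}|f(z_t)-f^\star(z_t)|$. By Lemma 12 and $\log(4/\varepsilon)\le2L$,
$$\sum_tw_t\le21\,d_EL\gamma\sqrt{N\beta}<\gamma N/2 .$$
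So fewer than $N/2$ epochs end because of their widths. At most $T/n\le N/2$ epochs have length $n$. The algorithm therefore reaches round $T$ within $N$ epochs.

**Regret bound.** Let $U_t=\sup_{f\in G_k}f(z_t)-c_t(u_t)+c_t(b_t)$. Since $f^\star\in G_k$, the regret of $b_t$ is at most $U_t$. Since $b_t$ is best for $\hat f\in G_k$, we have $U_t\le w_t$. The regret of $u_t$ is at most
$$U_t-\big(f^\star(z_t)-c_t(u_t)+c_t(b_t)\big)\le w_t .$$
Hence $\mathrm{Regret}\le\sum_tw_t\le\min\{2\gamma N,4T\}$.

If $N\le T$, then $n\le3T/N$, and the first bound gives the theorem. Otherwise the second bound does. ∎

## Appendix B. Proof of Theorem 4

**Good event.** The error $e_k=v_k-\langle\theta^\star,\Phi_k\rangle$ is conditionally $\sigma\sqrt n$-sub-Gaussian. Thus the conditional mean of $\exp(e_k^2/(4\sigma^2n))$ is at most $\sqrt2$. By Markov's inequality, $\sum_{k\le N}e_k^2\le\tau^2$, except with probability $2^{N/2}e^{-N}\le\delta/2$.

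Let $J_k$ indicate that the determinant at least doubles in epoch $k$. In a saturated epoch, Lemma 6 shows that $e^{-J_k}$ has conditional mean at most $e^{-1/8}$. So, except with probability $\delta/2$, the number of saturated epochs is at most $8(\sum_kJ_k+\log(2/\delta))$. Assume that both events hold.

**Confidence sets.** Stack $I$ on top of the rows $\Phi_j^\top/\tau$ to form a matrix $R$, and let $y=(-\theta^\star,(e_j/\tau)_{j<k})$. Then $\Lambda=R^\top R$ and $\hat\theta-\theta^\star=\Lambda^{-1}R^\top y$. The matrix $R\Lambda^{-1}R^\top$ is a projection, so $\|\hat\theta-\theta^\star\|_\Lambda\le\|y\|\le\sqrt2$.

Since $\tau^2\ge T$ and $\sum_j\|\Phi_j\|^2\le T^2$, we have $\Lambda\preceq(1+T)I$. The net point $\theta^\circ$ nearest to $\theta^\star$ therefore satisfies $\|\theta^\circ-\theta^\star\|_\Lambda\le1/2$. It is never removed.

**Epoch schedule.** The same bound on $\Lambda$ gives $\sum_kJ_k\le d\log_2(1+T)$. So fewer than $N/2$ epochs are saturated, and at most $N/2$ have length $n$. Round $T$ is reached within $N$ epochs.

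**Regret bound.** The regret of the leaders is $\sum_t\Gamma_t(\theta^\star)$. The total weight grows by a factor of at most $3$ per epoch, and $\Gamma_t$ is $2$-Lipschitz. Hence
$$\sum_t\Gamma_t(\theta^\star)\le\frac12+\sum_t\Gamma_t(\theta^\circ)\le\frac12+24\tau\big(d\log(9T)+N\log3\big).$$

Every departure from the leader is weakly profitable under $\tilde\theta$. The departures in one epoch therefore cost at most
$$\langle\tilde\theta-\theta^\star,X\rangle\le4(2\tau+2).$$
The total regret is $O(N\tau)$, which is $O(\sigma N\sqrt T)$ when $N\le T$. When $N>T$, the trivial bound $6T$ suffices.

**The converse.** Apply Lemma 9 below, with $f_0=0$ and with the first $8N'$ standard basis vectors serving as both items and parameters. Here $\lambda=1$. The divergences in its proof are exactly zero, so the condition on $\sigma$ is not needed. ∎

## Appendix C. Proof of Theorem 2

Throughout, the noise is $\mathcal N(0,\sigma^2)$ and readings are exact. Reversing a comparison affects neither dimension, so we order comparisons as in Section 3.2.

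**Offers.** An *offer* of $z=(a,b)$ at price $c$ lasts two rounds. The first menu is $\{a,b\}$, with prices $c$ and $0$. The second is $\{\bar b\}$, with price $0$. Accepting, by choosing $a$, earns $f(z)-c$ over the two rounds. Declining earns $0$.

Fix a sequence of offers and a learner with at most $N$ readings. Its *view* consists of its random seed and its readings. A *block* is the interval of rounds since the previous reading, or since the start, up to a reading.

Let $f_0$ lie in the convex hull of $\mathcal F$, and let $g=f-f_0$. Write $P_0$ and $P_f$ for the laws of the view. For a block $I$, let $X_I$ be the sum of $g(z)$ over the accepted offers that lie entirely in $I$. At most two rounds of $I$ belong to incomplete offers, so $|\sum_{t\in I}g(a_t)-X_I|\le4$.

The length of a block and its actions are determined by the view at its start. The chain rule for relative entropy therefore gives
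$$\mathrm{KL}(P_0\|P_f)=\mathbb E_0\sum_I\frac{(\sum_{t\in I}g(a_t))^2}{2\sigma^2|I|}\le\frac1{\sigma^2}\Big(16N+\mathbb E_0\sum_I\frac{X_I^2}{|I|}\Big).\tag{3}$$
The same holds for the view up to any fixed round.

### C.1 Two hard instances

**Lemma 9 (Not knowing when to read).** *Let $M=8N$. Let $f_0,\dots,f_M\in\mathcal F$ and $g_i=f_i-f_0$. Suppose that $|g_i(z_i)|\ge\lambda$ for $i=1,\dots,M$, and put*
$$\psi=\frac1M\sum_i\sum_{j<i}g_i(z_j)^2 .$$
*If $\sigma^2\ge256N$ and $n\psi\le\sigma^2/16$, then at horizon $2Mn$ every learner with $N$ readings has expected regret at least $n\lambda/16$ on some instance.*

*Proof.* In phase $i$, offer $z_i$ a total of $n$ times, at price $(f_0(z_i)+f_i(z_i))/2$. Each decision in this phase costs at least $\lambda/2$ under one of $f_0$ and $f_i$.

Compare the views under $f_0$ and $f_i$ at the start of phase $i$. By (3) and Cauchy-Schwarz, their divergence averages at most $1/8$ over $i$. By Pinsker's inequality, their total variation distance averages at most $1/4$. Under $f_0$, the probability of a reading during phase $i$ averages at most $1/8$. Fix an $i$ for which this probability and the distance sum to at most $3/8$.

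Let $E$ be the event that phase $i$ has no reading and at least half of its decisions are right for $f_0$. Let $E'$ be the event that it has no reading and fewer than half are right for $f_0$. Both events are determined by the view at the start of the phase. Hence $P_{f_i}(E)+P_0(E')\ge5/8$.

The expected regrets under $f_0$ and $f_i$ therefore sum to at least $(5/8)(n\lambda/4)$. ∎

Apply the lemma with $N=Q$, $\sigma^2=256Q$ and $n=\lfloor2^{13}Q^3\sigma^2/\lambda^2\rfloor$. Then $n\lambda/16>Q\sigma\sqrt{16Qn}$. By the definition of $Q=Q(H)$, every system as in the lemma satisfies
$$H\ge2^{25}Q^5/\lambda^2\quad\Longrightarrow\quad\psi>\lambda^2/(2^{17}Q^3).\tag{4}$$

**Lemma 10 (Errors that always cancel).** *Let $C=2^{14}Q^2$, and let $f_0$ lie in the convex hull of $\mathcal F$. Let $p'$ be a prior on $\mathcal F$, and write $g=f-f_0$. Suppose that*

- *$\frac1m\sum_{i=1}^m|g(z_i)|\ge\lambda$ on the support of $p'$;*
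- *$\mathbb E_{p'}(\sum_ih_ig(z_i))^2\le m^2\lambda^2/C$ for all $h\in[-1,1]^m$.*

*Then $H<2^{20}Q^3m^2/\lambda^2$.*

*Proof.* Set $\sigma^2=2^9Qm^2$, and let $n$ be the largest multiple of $m$ that is at most $C\sigma^2/(16\lambda^2)$. Since $\lambda\le4$, we have $n\ge C\sigma^2/(32\lambda^2)$. Make $n$ offers, cycling through $z_1,\dots,z_m$, at prices $f_0(z_i)$.

Under $P_0$, the learner's behavior is independent of $f\sim p'$. A block with $k$ complete offers contains each $z_i$ at most $k/m+1$ times, and has length at least $\max\{1,2k\}$. Thus
$$\mathbb E_{p'}\frac{X_I^2}{|I|}\le\frac{(k+m)^2\lambda^2}{C\max\{1,2k\}}\le\frac{(k+2m^2)\lambda^2}C .$$
By (3),
$$\mathbb E_{p'}\mathrm{KL}(P_0\|P_f)\le\frac{17Qm^2+n\lambda^2/C}{\sigma^2}\le\frac18 .$$
The average total variation distance is therefore at most $1/4$.

Let $\alpha\in\{0,1\}$ indicate that an offer is accepted. The regret under $f$ is
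$$\tfrac12\sum_{\text{offers}}|g(z)|+\sum_{\text{offers}}(\tfrac12-\alpha)g(z).$$
The first term is at least $n\lambda/2$. Under $p'\times P_0$, the second has second moment at most $n^2\lambda^2/(4C)$. Its magnitude exceeds $n\lambda/4$ with probability at most $4/C\le1/4$.

After changing measure, the regret is at least $n\lambda/4$ with probability at least $1/2$. So some $f$ has expected regret at least $n\lambda/8>Q\sigma\sqrt{2n}$. This forces $H<2n\le2^{20}Q^3m^2/\lambda^2$. ∎

### C.2 Bounding the dimensions

**Eluder dimension.** Take a $\lambda$-eluding sequence of length $L_0\ge8Q$, with $\lambda\ge\varepsilon$. A uniformly random subsequence of length $8Q$ has $\mathbb E\psi\le8Q\lambda^2/L_0$. By (4), $L_0<2^{20}Q^4$.

**Correlation dimension.** Define
$$\ell=\lceil\log_2(16/\varepsilon)\rceil,\qquad M'=18Q\ell,\qquad K=4M'^2C,$$
$$\ell'=\lceil\log_2(8\sqrt{2K}/\varepsilon)\rceil,\qquad m=64KC\ell'.$$
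Then $m^2\ell^2=O(Q^{12}\log^8(2Q/\varepsilon))$. Suppose, for a contradiction, that $d_C(\varepsilon)>m^2\ell^2$, as witnessed by $p$ and $\mu$.

Some dyadic range $[s,2s)$ of standard deviations, with $s\ge\varepsilon$, has $\mu$-mass at least $1/\ell$. Sample $m$ comparisons independently from $\mu$ conditioned on this range. In expectation, and hence for some sample, $\sum_{i\ne j}\rho_p(z_i,z_j)^2\le1$. The correlation matrix of this sample has operator norm at most $2$.

Write $g=f-\mathbb E_pf$ and $\|g\|=\frac1m\sum_i|g(z_i)|$. We have shown that
$$\mathbb E_p\Big(\sum_ih_ig(z_i)\Big)^2\le8s^2m\qquad\text{for all }h\in[-1,1]^m.\tag{5}$$

*Case 1: $\mathbb E_p\|g\|^2\ge s^2/K$.* Functions with $\|g\|<s/\sqrt{2K}$ contribute less than $s^2/(2K)$ to this expectation. The others fall into at most $\ell'$ dyadic ranges. So for some $\lambda\ge s/\sqrt{2K}$, the event $\|g\|\in[\lambda,2\lambda)$ has probability at least $s^2/(8K\ell'\lambda^2)$.

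Let $p'$ be $p$ conditioned on this event. Under $p'$, the bound in (5) becomes $64K\ell'm\lambda^2=m^2\lambda^2/C$. Lemma 10 now gives
$$H<2^{21}Q^3m^2K/\varepsilon^2=O\big(Q^{19}\log^8(2Q/\varepsilon)/\varepsilon^2\big).$$
This contradicts the assumption on $H$.

*Case 2: $\mathbb E_p\|g\|^2<s^2/K$.* Draw $y_1,\dots,y_{M'}$ independently and uniformly from $z_1,\dots,z_m$. Draw each $f_i$ from $p$ reweighted by the density $g(y_i)^2/s_p(y_i)^2$, and put $g_i=f_i-\mathbb E_pf$. For $i\ne j$,
$$\Pr\big[|g_i(y_j)|\ge|g_i(y_i)|/C\big]\le\frac{C\,\mathbb E_{y_i,y_j}\mathbb E_p|g(y_i)g(y_j)|}{s^2}=\frac{C\,\mathbb E_p\|g\|^2}{s^2}<\frac CK .$$
So with probability at least $3/4$, none of these events occurs.

Also $\Pr[|g_i(y_i)|<s/2]\le1/4$. With probability at least $1/2$, at least half of the indices therefore have $|g_i(y_i)|\ge s/2$. Fix an outcome with both properties.

By pigeonhole, at least $9Q$ indices have $|g_i(y_i)|\in[\lambda,2\lambda)$ for a common $\lambda\ge\varepsilon/2$. Call one of the corresponding functions $f_0$, and keep $8Q$ of the others. Among those kept,
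$$|f_i(y_i)-f_0(y_i)|\ge\lambda/2,\qquad|f_i(y_j)-f_0(y_j)|\le4\lambda/C\quad(j\ne i).$$
This is a system as in Lemma 9, with gap $\lambda/2$ and
$$\psi\le\frac{128Q\lambda^2}{C^2}\le\frac{(\lambda/2)^2}{2^{17}Q^3}.$$
This contradicts (4). ∎

## Appendix D. Technical Tools

In both lemmas, $\varepsilon=T^{-2}$ and $d_E=d_E(\varepsilon)$.

**Lemma 11 (Covers).** *On any set of at most $2T$ comparisons, every nonempty $G\subseteq\mathcal F$ has an $\varepsilon$-cover inside $G$ of size at most $(2T)^{5d_E}$.*

*Proof.* Divide $[-2,2]$ into cells of length at most $\alpha=\varepsilon/\sqrt{2T}$. For each list of comparison-cell pairs that is consistent with some member of $G$, fix one such member as its representative.

Given $f\in G$, start with the empty list. While the current representative differs from $f$ by more than $\varepsilon$ at some comparison, append that comparison and the cell that $f$ occupies there. No comparison is appended twice, and $2T\alpha^2=\varepsilon^2$. The appended comparisons and their representatives therefore form an $\varepsilon$-eluding sequence around $f$.

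The process stops within $d_E$ steps. There are at most $(1+2T(4/\alpha+1))^{d_E}\le(2T)^{5d_E}$ lists of length at most $d_E$. ∎

The next lemma is the $\ell_1$ form of the eluder counting argument (Liu et al., 2022).

**Lemma 12 (Sum of widths).** *Suppose that, for each $t\le T$, every $f\in G^t\subseteq\mathcal F$ satisfies $\sum_{t'<t}|f(z_{t'})-f^\star(z_{t'})|\le B'$. Then*
$$\sum_t\sup_{f\in G^t}|f(z_t)-f^\star(z_t)|\le1+4d_E+d_EB'\log(4/\varepsilon).$$

*Proof.* Fix $\lambda\ge\varepsilon$. For each round whose supremum exceeds $\lambda$, choose a witness $f_t$. Process these rounds in order, using $\lfloor B'/\lambda\rfloor+1$ bins. Place $t$ in a bin whose current members $t'$ satisfy $\sum_{t'}|f_t(z_{t'})-f^\star(z_{t'})|\le\lambda$. Such a bin exists by the assumption.

Every bin is a $\lambda$-eluding sequence around $f^\star$. So there are at most $d_E(B'/\lambda+1)$ such rounds. Integrate over $\lambda\in[\varepsilon,4]$, and add $T\varepsilon\le1$. ∎
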